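# No Prior Makes Risk-Constrained Thompson Sampling Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

In a risk-constrained multi-armed bandit, the learner seeks the arm of smallest mean loss among those whose Conditional Value at Risk (CVaR) is at most a threshold. Thompson sampling draws an instance from the posterior and plays its best arm. We ask whether some prior makes this rule asymptotically optimal for Gaussian arms, as happens without the constraint. The answer is no. Every prior of full support, including correlated and improper ones, misses the instance-dependent lower bound on some instance, although that bound is attainable. The obstruction comes from optimal arms whose CVaR equals the threshold.

For a class of independent priors we compute the excess regret exactly. The regret is logarithmic on all instances if and only if the prior has an atom at the threshold and the inverse square of the standardised violation is integrable over the infeasible arms. The infeasibility and risk regrets are then optimal. The suboptimality regret carries an explicit extra multiple of $\log n$, which can be made arbitrarily small but never zero.

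## 1 Introduction

In a multi-armed bandit, a learner repeatedly picks one of $K$ arms and sees only the loss of that arm. When large losses matter, it is natural to minimise the mean loss subject to a cap on a risk measure such as the CVaR. Chang, Zhu and Tan (2020) proposed a Thompson sampling (TS) rule for this problem. It samples parameters for every arm, discards the arms whose sampled CVaR exceeds the cap, and plays the best remaining arm.

The main design choice in such a rule is the prior. Without the constraint, a suitable prior makes TS asymptotically optimal for Gaussian arms with unknown means and variances (Honda and Takemura, 2014). We ask: *is there a prior under which risk-constrained TS is asymptotically optimal on every instance?* We show that no prior of full support achieves this, and we determine how close one can get.

### 1.1 Related Work

Kagrecha, Nair and Jagannathan (2020) introduced the problem and its three regrets. They gave a confidence-bound algorithm with logarithmic regret, and lower bounds in the style of Lai and Robbins (1985) and Burnetas and Katehakis (1996). Chang et al. (2020) state logarithmic bounds for their algorithm CVaR-TS, without treating arms on the threshold separately. Their sampler draws the mean independently of the precision, so it only approximates a posterior. We keep their selection rule and use exact posteriors. We use none of their bounds.

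The closest work is that of Chen, Gangrade and Saligrama (2022, Section 4.2) on safe Bernoulli bandits. They argue heuristically, and confirm by simulation, that sampling the constraint from a Beta posterior gives linear regret when the optimal arm lies on the threshold. They therefore test feasibility with confidence bounds or posterior quantiles. In linear bandits, Gangrade and Saligrama (2025) use coupled perturbations and resampling. Our results show that, in the Gaussian model, the prior alone can restore logarithmic regret but cannot restore the optimal constant.

Optimality results for TS with risk objectives concern criteria that are continuous in the arm's law (Baudry et al., 2021; Chang and Tan, 2022; Chang, 2026). A constraint makes the criterion discontinuous.

Honda and Takemura (2014) show that certain priors are suboptimal without constraints, a defect which a change of prior removes. Lattimore and Szepesvári (2017) argue that TS is suboptimal in linear bandits, where actions carry information about one another. Our model has no such structure. The rare events behind our excess term, in which the optimal arm looks bad and is neglected, are of the kind studied by Fan and Glynn (2025).

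### 1.2 Contributions

- **Exact regret.** For separable priors we give a necessary and sufficient condition for logarithmic regret, together with the leading constants (Theorem 1).
- **Attainability.** Letting the prior depend on the number of pulls attains the lower bound on every instance (Theorem 2).
- **A lower bound for all priors.** No fixed prior of full support is asymptotically optimal, and no such prior with a density has logarithmic regret on every instance (Theorem 3).

Sections 2 and 3 describe the problem and the algorithm. Section 4 states the results, Section 5 outlines the proofs, Section 6 gives an explicit prior, and Section 7 concludes. Complete proofs are in the supplementary material.

## 2 Problem formulation

Fix $K\ge2$ and $\alpha\in(0,1)$. Identify $\theta=(\mu,\sigma)\in\Theta=\mathbb R\times(0,\infty)$ with the loss distribution $\mathcal N(\mu,\sigma^2)$. Its CVaR is $\mu+c\sigma$, where $c=\varphi(\Phi^{-1}(\alpha))/(1-\alpha)$ and $\varphi,\Phi$ are the standard normal density and distribution function. We translate the losses so that the known threshold is $0$.

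**Definition 1.** The *standardised violation* of $\theta$ is $z=(\mu+c\sigma)/\sigma$. We write $[z,\sigma]$ for the law $\mathcal N(\sigma(z-c),\sigma^2)$. The feasible set is $F=\{z\le0\}$ and the infeasible set is $I=\{z>0\}$. An arm is *binding* if $z=0$. The *score* of $\theta$ is
$$v(\theta)=\mu\quad\text{on }F,\qquad v(\theta)=\mu+c\sigma\quad\text{on }I .$$

An instance is $\nu=(\theta_1,\dots,\theta_K)\in\Theta^K$. It is feasible if some arm is feasible. Its optimal arms are those with the least score $v^*$. Since $v<0$ on $F$ and $v>0$ on $I$, these are the feasible arms of least mean, or the arms of least CVaR if none is feasible.

**Definition 2** (Kagrecha et al., 2020). Let $T_{i,n}$ count the pulls of arm $i$ in $n$ rounds, and let $\Delta_i=v(\theta_i)-v^*$. On a feasible instance, the *suboptimality* and *infeasibility regrets* are
$$\mathcal R_n^{\rm sub}=\sum_{i:\theta_i\in F}\Delta_i\,\mathbb E T_{i,n},\qquad \mathcal R_n^{\rm inf}=\sum_{i:\theta_i\in I}v(\theta_i)\,\mathbb E T_{i,n}.$$
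On an infeasible instance, the *risk regret* is $\mathcal R_n^{\rm risk}=\sum_i\Delta_i\,\mathbb E T_{i,n}$. A policy is *consistent* if these regrets are $o(n^a)$ for all $a>0$ on all instances.

Put
$$A_u=\{v\le u\},\qquad \eta(\theta,u)=\inf_{\theta'\in A_u}\mathrm{KL}(\theta,\theta'),\qquad \eta_i=\eta(\theta_i,v^*).$$
The sets $A_u$ are closed and $\mathrm{KL}(\theta,\cdot)$ has compact sublevel sets. Hence $\eta(\theta,u)$ is right-continuous in $u$, and positive for $u<v(\theta)$. By lowering $\mu$, every point of $A_u$ is a limit of interior points of $\{v<u\}$.

The following is the standard lower bound, in almost sure form.

**Lemma 1.** Under a consistent policy, every non-optimal arm $i$ almost surely satisfies $T_{i,n}/n\to0$ and $\liminf_n T_{i,n}/\log n\ge1/\eta_i$.

Let $C^{\rm sub},C^{\rm inf},C^{\rm risk}$ be obtained from the three regrets by replacing $\mathbb ET_{i,n}$ with $1/\eta_i$ for each non-optimal arm.

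**Definition 3.** A policy is *asymptotically optimal* if, on every instance, each regret divided by $\log n$ converges to the corresponding constant. An instance is *contested* if arm 1 is the only optimal arm, arm 1 is the only binding arm, and some other arm is feasible.

The contested instances form an open subset $\mathcal B$ of the hypersurface $\{z_1=0\}$. On $\mathcal B$ we write $\Delta_{\min}=\min_{i\ne1}\Delta_i$.

## 3 The TS($\Pi$) Algorithm

A *prior* is a Borel measure $\Pi$ on $\Theta^K$ that gives positive mass to every nonempty open set. It may be infinite. We require an integer $n_0\ge0$ such that the likelihood of almost every data set with $n_0$ losses per arm is $\Pi$-integrable. By Tonelli's theorem, the same then holds for larger data sets.

**Algorithm 1: TS($\Pi$).** Play each arm $n_0$ times. In each later round $t$:

1. Draw $(\tilde\theta_1,\dots,\tilde\theta_K)$ from the posterior.
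2. If some $\tilde\theta_i$ is feasible, play the arm of least sampled mean among those with feasible samples.
3. Otherwise, play the arm of least sampled CVaR.

Equivalently, the arm played is $i(t)=\arg\min_i v(\tilde\theta_i)$, with ties going to the smallest index.

**Definition 4.** A prior is *separable* if $\Pi=\pi^{\otimes K}$ with
$$\pi(dz,d\sigma)=w(dz)\,g(\sigma)\frac{d\sigma}{\sigma}.$$
Here $w$ is a probability measure of full support on $\mathbb R$, and $g$ is bounded, continuous and positive, with $\int g(\sigma)\,d\sigma/\sigma=1$. For such priors we take $n_0=0$ and write $w_0=w(\{0\})$.

## 4 Regret Bounds of TS($\Pi$) and Lower Bounds

For $z\ge0$, let $r(z)$ be the positive root of
$$\big(1+(z-c)^2\big)r^2+c(z-c)\,r=1,$$
and put
$$k(z)=-\log r(z)+\tfrac c2\big(c+(z-c)r(z)\big).$$
Lemma 4 shows that the feasible law closest to $[z,r(z)\sigma]$ is $[0,\sigma]$, at divergence $k(z)$. Define
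$$\Lambda(\sigma)=\frac1{w_0}\int_{(0,\infty)}\frac{g(r(z)\sigma)}{g(\sigma)}\,\frac{w(dz)}{k(z)}\in(0,\infty].$$
Since $r(0)=1$, Lemma 4(c) shows that $\Lambda(\sigma)$ is finite exactly when
$$w_0>0\qquad\text{and}\qquad\int_{(0,\infty)}z^{-2}\,w(dz)<\infty.\tag{1}$$

**Theorem 1.** Consider TS($\Pi$) with a separable prior.

1. Suppose (1) holds. Then all regrets are $O(\log n)$ on every instance, and
$$\mathcal R_n^{\rm inf}/\log n\to C^{\rm inf},\qquad \mathcal R_n^{\rm risk}/\log n\to C^{\rm risk}$$
on every feasible and infeasible instance, respectively. If some optimal arm is not binding, then $\mathbb ET_{i,n}/\log n\to1/\eta_i$ for every non-optimal $i$. If arm 1 is optimal and binding, then
$$\limsup_n\sum_{i:\Delta_i>0}\frac{\mathbb ET_{i,n}}{\log n}\le\sum_{i:\Delta_i>0}\frac1{\eta_i}+\Lambda(\sigma_1).\tag{2}$$
2. Whether or not (1) holds, every contested instance satisfies
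$$\lim_{n\to\infty}\frac{\mathcal R_n^{\rm sub}}{\log n}=C^{\rm sub}+\Delta_{\min}\,\Lambda(\sigma_1).\tag{3}$$

In particular, the regret is logarithmic on every instance if and only if (1) holds.

**Remark 1.** Condition (1) combines two devices from Bayesian testing: a point mass on the null (Jeffreys, 1961) and a non-local alternative (Johnson and Rossell, 2010). Both are needed. If $w_0>0$ and $w$ has a density of order $z^q$ as $z\downarrow0$, the regret is logarithmic exactly when $q>1$. An ordinary spike-and-slab prior therefore fails.

**Remark 2.** The excess in (3) can dominate. Take $K=2$ and let $\sigma_2\to0$ with the other parameters fixed. Then $\eta_2\ge\frac12\log(1+\Delta_2^2/\sigma_2^2)\to\infty$, so $C^{\rm sub}\to0$ while the excess stays constant.

**Remark 3.** Nearby non-binding instances are also affected. For fixed $n$, both $\mathcal R_n^{\rm sub}$ and $C^{\rm sub}$ vary continuously as arm 1 moves into the interior of $F$. By (3), the convergence to $C^{\rm sub}$ on those instances cannot be uniform, even though all the gaps in Definition 2 stay bounded away from zero.

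**Theorem 2.** Take a separable prior with $w_0>0$. Modify Algorithm 1 so that, for an arm pulled $s$ times, the posterior is computed after multiplying the atom of $w$ at $0$ by $1+s^2$. This policy is asymptotically optimal.

Thus the constants in Definition 3 are the right benchmark. Our main result is that a fixed prior cannot reach them.

**Theorem 3 (Lower Bounds).** For every prior $\Pi$, TS($\Pi$) is not asymptotically optimal. More precisely, either it is not consistent, or all of the following hold.

1. On a dense subset of $\mathcal B$, $\ \limsup_n\mathcal R_n^{\rm sub}/\log n>C^{\rm sub}$.
2. If $\Pi(z_1=0)=0$, then $\limsup_n\mathcal R_n^{\rm sub}/\log n=\infty$ on a residual subset of $\mathcal B$.
3. If $\Pi$ has a locally bounded Lebesgue density, then on a residual subset of $\mathcal B$ we have $\limsup_n\mathcal R_n^{\rm sub}/(\log n)^b=\infty$ for every $b<2$.

Here a set is *residual* if it contains a countable intersection of dense open sets. Such a set is dense by Baire's theorem.

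## 5 Proof Outline and Extensions

Theorem 3 starts from probability matching, the identity that underlies Bayesian analyses of TS (Russo and Van Roy, 2014). Let $\mathcal A_1$ be the set of instances on which arm 1 is optimal.

**Lemma 2.** If $t>Kn_0$ and the event $G$ is determined by the history before round $t$, then
$$\int\mathbb P_\nu(i(t)=1,\ G)\,\Pi(d\nu)=\int_{\mathcal A_1}\mathbb P_\nu(G)\,\Pi(d\nu).$$

*Proof.* The history has density $L_\nu$, the likelihood of the observed losses, with respect to a measure that does not depend on $\nu$. Given the history, arm 1 is played with probability $\int_{\mathcal A_1}L_\nu\,d\Pi/\int L_\nu\,d\Pi$. Both sides therefore equal the integral of $\int_{\mathcal A_1}L_\nu\,d\Pi$ over $G$. ∎

Let $G$ say that arm 1 looks infeasible and arm 2 has received most of the pulls. A consistent policy must pull an infeasible arm at least order $\log n$ times, so the left side summed over $t\le n$ is at least of order $\log n$. The right side counts rounds in which arm 1 is optimal but has been neglected in favour of arm 2. Moving arm 1 onto the threshold only makes those histories more likely, and a category argument then gives a fixed bad instance.

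Informally, the same exchange in an unconstrained bandit lands on instances with two nearly tied arms, where mistakes are cheap. Here the score jumps at the threshold, so each mistake costs $\Delta_2$.

For Theorem 1 we evaluate the exchange exactly. The set $F$ is invariant under scaling, so we can integrate out $\sigma$ against $d\sigma/\sigma$, as in the sequential $t$-test (Lai, 1976). Pulls of the infeasible law $[z,r(z)\sigma]$ then correspond to neglect of the binding law $[0,\sigma]$. This is reflected in the identity
$$w_0\int\Lambda(\sigma)g(\sigma)\frac{d\sigma}\sigma=\int_{(0,\infty)}\frac{w(dz)}{k(z)} .$$

**Extensions.** The proofs use only that the risk is $\mu+c\sigma$ with $c>0$. They therefore cover the Value at Risk at levels above $1/2$. After rescaling, they also cover the functional $\frac{\alpha}{1-\alpha}\mu+c\sigma$ that Chang et al. (2020) use for the Gaussian CVaR.

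## 6 An Explicit Prior

For $p\in(0,1)$, take
$$w=(1-p)\,\delta_0+p\,z^2\varphi(z)\,dz,\qquad g(\sigma)=\frac{\sigma}{(1+\sigma)^2}.$$
Then $g(r\sigma)/g(\sigma)\le\max(r,1/r)$. Moreover $r(z)$ is bounded and $1/r(z)=O(1+z)$. Hence
$$\sup_\sigma\Lambda(\sigma)\le\frac p{1-p}\int_0^\infty\max\{r(z),1/r(z)\}\frac{z^2\varphi(z)}{k(z)}\,dz<\infty .$$
Given $\varepsilon>0$, take $p$ small enough that this bound is at most $\varepsilon$. On every instance, the expected number of non-optimal pulls then exceeds the lower bound by at most $(\varepsilon+o(1))\log n$.

## 7 Conclusion

A risk constraint separates Thompson sampling from asymptotic optimality even when the arms are unrelated. A well-chosen prior comes within $\varepsilon\log n$ pulls of the lower bound, but no prior of full support reaches it. We have not determined the growth rate of the regret when (1) fails, and we have not treated priors without full support.

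## References

- Agrawal, S. and Goyal, N. Further optimal regret bounds for Thompson sampling. *AISTATS*, 2013.
- Baudry, D., Gautron, R., Kaufmann, E. and Maillard, O.-A. Optimal Thompson sampling strategies for support-aware CVaR bandits. *ICML*, 2021.
- Burnetas, A. N. and Katehakis, M. N. Optimal adaptive policies for sequential allocation problems. *Adv. Appl. Math.*, 1996.
- Chang, J. Q. L. Asymptotic optimality of Thompson sampling for risk-averse bandits with sub-Gaussian rewards. arXiv:2606.09191, 2026.
- Chang, J. Q. L. and Tan, V. Y. F. A unifying theory of Thompson sampling for continuous risk-averse bandits. *AAAI*, 2022.
- Chang, J. Q. L., Zhu, Q. and Tan, V. Y. F. Risk-constrained Thompson sampling for CVaR bandits. arXiv:2011.08046, 2020.
- Chen, T., Gangrade, A. and Saligrama, V. Strategies for safe multi-armed bandits with logarithmic regret and risk. *ICML*, 2022.
- Fan, L. and Glynn, P. W. The fragility of optimized bandit algorithms. *Oper. Res.*, 2025.
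- Gangrade, A. and Saligrama, V. Constrained linear Thompson sampling. arXiv:2503.02043, 2025.
- Honda, J. and Takemura, A. Optimality of Thompson sampling for Gaussian bandits depends on priors. *AISTATS*, 2014.
- Jeffreys, H. *Theory of Probability*, 3rd ed. Oxford, 1961.
- Johnson, V. E. and Rossell, D. On the use of non-local prior densities in Bayesian hypothesis tests. *JRSS B*, 2010.
- Kagrecha, A., Nair, J. and Jagannathan, K. Constrained regret minimization for multi-criterion multi-armed bandits. arXiv:2006.09649, 2020.
- Lai, T. L. On confidence sequences. *Ann. Statist.*, 1976.
- Lai, T. L. and Robbins, H. Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.*, 1985.
- Lattimore, T. and Szepesvári, C. The end of optimism? An asymptotic analysis of finite-armed linear bandits. *AISTATS*, 2017.
- Olsen, R. J. Note on the uniqueness of the maximum likelihood estimator for the Tobit model. *Econometrica*, 1978.
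- Russo, D. and Van Roy, B. Learning to optimize via posterior sampling. *Math. Oper. Res.*, 2014.

---

# Supplementary Material

The positive constants $C,\gamma$ do not depend on $n,s,t$ and may change between statements. Each arm has an i.i.d. *stream* of losses, whose $s$-th entry is revealed by its $s$-th pull.

For $s$ losses of one arm, $f_\theta$ is their joint density, $\hat\theta_s$ is the maximum likelihood estimate, and $\hat m_s$ is the vector of the first two empirical moments. The first two moments of $\theta$ are $m(\theta)$. For a separable prior, we write $p_B=\int_Bf_\theta\,\pi(d\theta)$, and $\pi_s(B)=p_B/p_\Theta$ is the posterior.

## A Preliminaries

**Proof of Lemma 1.** The first claim follows from Markov's inequality, Borel–Cantelli along $n=2^j$, and monotonicity of $T_{i,n}$.

For the second, form $\nu'$ by replacing $\theta_i$ with some $\theta'$ of score below $v^*$. Let $d=\mathrm{KL}(\theta_i,\theta')$ and $l_n=(1-2\varepsilon)(\log n)/d$. Let $S_s$ be the log-likelihood ratio of $\theta_i$ to $\theta'$ on the first $s$ losses of arm $i$. For large $n$, consistency on $\nu'$ gives
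$$\mathbb P_\nu\big(T_{i,n}\le l_n,\ S_{T_{i,n}}\le(1-\varepsilon)\log n\big)\le n^{1-\varepsilon}\,\mathbb P_{\nu'}(T_{i,n}\le n/2)=o(n^{-\varepsilon/2}).$$
This is summable along $n=2^j$. By the strong law, $\max_{s\le l_n}S_s\le(1-\varepsilon)\log n$ eventually. Using monotonicity again, $\liminf T_{i,n}/\log n\ge(1-2\varepsilon)/d$ almost surely. Let $\varepsilon\to0$ and $d\to\eta_i$. ∎

**Lemma 3.** Fix $\theta$ and put $J=1+\mathrm{KL}(\theta,\cdot)$.

(a) The quantity $\sup_{\theta'}|\mathrm{KL}(\hat\theta,\theta')-\mathrm{KL}(\theta,\theta')|/J(\theta')$ is finite for each $\hat\theta\in\Theta$, and tends to $0$ as $\hat\theta\to\theta$.

(b) Along any sequence of data sets with $s\to\infty$ and $\hat\theta_s\to\theta$, for every Borel set $B$ and every $u$,
$$\limsup \tfrac1s\log\pi_s(B)\le-\inf_B\mathrm{KL}(\theta,\cdot),\qquad \tfrac1s\log\pi_s(A_u)\to-\eta(\theta,u).$$

(c) For $\beta\in(0,1)$ there are $C_\beta,s_\beta$, independent of $\theta$, such that $\mathbb P_\theta(s\,\mathrm{KL}(\hat\theta_s,\theta)\ge x)\le C_\beta e^{-\beta x}$ for all $x$ and all $s\ge s_\beta$.

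*Proof.* (a) We have $\mathrm{KL}(\theta,\theta')=q-\frac12+\log(\sigma'/\sigma)$, where $q=(\sigma^2+(\mu-\mu')^2)/(2\sigma'^2)$. Since $(\sigma/\sigma')^2\le2q$, this is at least $(q-1)/2$, so $q\le2J(\theta')$. Replacing $\theta$ by $\hat\theta$ adds $\log(\sigma/\hat\sigma)$ to the logarithm. It multiplies $q$ by a factor that is bounded in $\mu'$ and tends to 1 uniformly as $\hat\theta\to\theta$.

(b) The posterior is proportional to $e^{-s\mathrm{KL}(\hat\theta_s,\cdot)}d\pi$. By (a), the integral of this measure over $B$ has exponential rate at most $-\inf_B\mathrm{KL}(\theta,\cdot)$. For $B=A_u$ or $B=\Theta$, integrating over a small ball in $B$ near a minimiser gives the matching lower bound.

(c) We have $2s\,\mathrm{KL}(\hat\theta_s,\theta)=U+V-s-s\log(V/s)$ with independent $U\sim\chi_1^2$ and $V\sim\chi^2_{s-1}$. For $(1-\beta)s>1$, direct integration gives
$$\mathbb Ee^{\beta s\mathrm{KL}(\hat\theta_s,\theta)}=(1-\beta)^{-(1-\beta)s/2}\Big(\frac s{2e}\Big)^{\beta s/2}\frac{\Gamma(((1-\beta)s-1)/2)}{\Gamma((s-1)/2)} .$$
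This tends to $1/(1-\beta)$ by Stirling's formula. Apply Markov's inequality. ∎

With $\lambda=1/\sigma$, we have $f_\theta=(2\pi)^{-s/2}e^{s\ell_{\hat m_s}(\theta)}$, where
$$\ell_m(\theta)=\log\lambda-\tfrac12\lambda^2(m_2-m_1^2)-\tfrac12(\lambda m_1+c-z)^2 .$$
This function is affine in $m$. For $m$ in the convex set $M=\{m_2\ge m_1^2\}$, it is strictly concave in $(z,\lambda)$. This is the parametrisation of Olsen (1978).

**Lemma 4.**

(a) For $m\in M$, the point $[0,1]$ maximises $\ell_m$ on $F$ if and only if $m$ lies in
$$\mathcal S=\{m\in M: m_2+cm_1=1,\ m_1\ge-c\}.$$
This set is compact, and $m_2>0$ on it.

(b) Let $z>0$ and $\theta=[z,r(z)\sigma]$. The unique minimiser of $\mathrm{KL}(\theta,\cdot)$ on $F$ is $[0,\sigma]$, the minimum is $k(z)$, and $\partial_z\ell_{m(\theta)}>0$ at the minimiser.

(c) Let $\phi(z)=\Phi(z-c)-\Phi(-c)$. Then $\mathrm{KL}([z',\sigma'],[z,\sigma])\ge2(\phi(z')-\phi(z))^2$. For $z>0$, we have $2\phi(z)^2\le k(z)\le z^2/2$.

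*Proof.* (a) At $[0,1]$ we have $\partial_\lambda\ell_m=1-m_2-cm_1$ and $\partial_z\ell_m=m_1+c$. The first-order conditions are necessary and sufficient by concavity. On $\mathcal S$ we have $m_1^2+cm_1\le1$ and $m\ne(0,0)$, which gives the remaining claims.

(b) By scaling, take $\sigma=1$. Write $r=r(z)$ and $m=m(\theta)$, so that $m_1=r(z-c)$. The equation for $r$ says $m_2+cm_1=1$, or equivalently $r^2=1-m_1(m_1+c)$.

If $m_1\le-c$, then $r\le1$ and $m_1>-cr\ge-c$, a contradiction. So $m_1>-c$, and (a) applies. The minimum is
$$-\log r+\tfrac12\big(r^2+(m_1+c)^2-1\big)=k(z).$$

(c) Apply Pinsker's inequality to the event $\{X>0\}$. For the upper bound, compare $[z,1]$ with $[0,1]$. ∎

## B Proof of Theorem 1

Let $V_{i,n}(u)$ count the rounds $t\le n$ in which arm $i$ is played with its sample in $A_u$. Let $N_n(u)$ count those in which no sample lies in $A_u$. Every round belongs to exactly one of these counts, so
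$$T_{i,n}\le V_{i,n}(u)+N_n(u).\tag{4}$$
Put $t_0=\lceil\log^2n\rceil$ and $Z_n=\#\{t\in(t_0,n]:T_{1,t-1}\le t_0/4\}$. Lemmas 5–9 below establish four estimates.

- **(E1)** If $u<v(\theta_i)$ and $b>1/\eta(\theta_i,u)$, then $\mathbb E(V_{i,n}(u)-b\log n)^+\le C$.
- **(E2)** If some arm lies in the interior of $A_u$, then $\mathbb EN_n(u)\le C$.
- **(E3)** If (1) holds, arm 1 is binding, $v(\theta_1)<u<0$ and $a\in(0,1]$, then $\limsup_n\mathbb E\min(N_n(u),n^a)/\log n\le a\Lambda(\sigma_1)$.
- **(E4)** On a contested instance, $\liminf_n\mathbb EZ_n/\log n\ge\Lambda(\sigma_1)$.

**Proof of Part 1.** Take $u$ slightly above $v^*$. An optimal arm that is not binding lies in the interior of $A_u$. In that case (4), (E1), (E2) and $u\downarrow v^*$ give
$$\limsup_n\mathbb ET_{i,n}/\log n\le1/\eta_i\tag{5}$$
for every non-optimal $i$. If arm 1 is optimal and binding, we use (E3) with $a=1$ in place of (E2) and obtain (2). So the policy is consistent, and Lemma 1 with Fatou's lemma gives $\liminf\mathbb ET_{i,n}/\log n\ge1/\eta_i$.

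Now let arm 1 be optimal and binding. Suppose that some arm lies in the interior of $A_{u'}$ for some $u'\in(v^*,v(\theta_i))$. For $v^*<u<\min(u',0)$,
$$T_{i,n}\le V_{i,n}(u)+\min\{N_n(u),V_{i,n}(u')\}+N_n(u').$$
The middle term is at most $\min(N_n(u),n^a)+(V_{i,n}(u')-n^a)^+$. Since $a>0$ is arbitrary, (E1) and (E3) show that its mean is $o(\log n)$. Thus (5) holds for this arm $i$ too.

The argument applies to every infeasible arm, because arm 1 is interior to $A_{u'}$ for every $u'>0$. ∎

**Proof of Part 2.** If $Z_n\ge1$, the round $t=t_0+Z_n$ satisfies $T_{1,t-1}\le t_0/4$. Hence, for large $n$,
$$n-T_{1,n}\ge\min(n-T_{1,n},\,t_0/2)+Z_n.\tag{6}$$

Suppose (1) holds. Apply Lemma 1 and Fatou's lemma to the first term in (6), and (E4) to the second. Together with (2), this gives
$$\mathbb E(n-T_{1,n})/\log n\to\sum_{i\ne1}1/\eta_i+\Lambda(\sigma_1).$$
The arms with gap $\Delta_{\min}$ are feasible and not binding. Taking $u'$ slightly above their score in the argument of Part 1, we see that $\mathbb ET_{i,n}/\log n\to1/\eta_i$ for every arm with a larger gap. The entire excess therefore falls on arms with gap $\Delta_{\min}$, which proves (3).

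If (1) fails, (6) and (E4) give $\mathbb E(n-T_{1,n})/\log n\to\infty$. Infeasible arms contribute only $O(\log n)$, by (4), (E1) and (E2) with $u=0$. So (3) holds with both sides infinite. ∎

It remains to prove the four estimates. Let $Q_{j,s}(u)=\pi_s(A_u^c)/\pi_s(A_u)$, computed from the first $s$ losses of arm $j$. The next lemma is the usual counting argument for TS (Agrawal and Goyal, 2013; Honda and Takemura, 2014).

**Lemma 5.**

(a) Estimate (E1) holds. It also holds, with the same constant, conditionally on any values of the other arms' streams.

(b) Given all streams, the number of rounds with $T_{j,t-1}=s$ and no sample in $A_u$ has mean at most $Q_{j,s}(u)$.

*Proof.* (a) By Lemma 3(b), there are $s_0$ and a neighbourhood $U$ of $\theta_i$ such that $\pi_s(A_u)\le e^{-s/b}$ whenever $s\ge s_0$ and $\hat\theta_s\in U$. At most $b\log n+s_0+1$ pulls occur with $T_{i,t-1}<\max(s_0,b\log n)$. Later pulls with $\hat\theta_s\notin U$ have bounded expected number by Lemma 3(c). Each remaining round is counted with conditional probability at most $1/n$.

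(b) Consider a round with $T_{j,t-1}=s$. The conditional probability that no sample is in $A_u$ equals $Q_{j,s}(u)$ times the probability that only arm $j$'s sample is in $A_u$. The latter event causes a pull of arm $j$, so it occurs in at most one such round. ∎

**Lemma 6.** Consider an arm with law $\theta_0$, and write $Q_s$ for its odds at level $u$. Assume one of the following.

- (i) $\theta_0$ is interior to $A_u$. Put $\Theta_0=\Theta$ and $S=\{m(\theta_0)\}$.
- (ii) $\theta_0=[0,1]$ and $-c<u<0$. Put $\Theta_0=F$ and $S=\mathcal S$.

For small $\delta>0$, let $D=\{m\in M:\operatorname{dist}(m,S)\le\delta\}$. There is a sequence $\epsilon_s=Ce^{-\gamma s}$ such that $\mathbb E[Q_s;\hat m_s\notin D]\le\epsilon_s$ and, on $\{\hat m_s\in D\}$,
$$\frac{p_{\Theta_0\setminus A_u}}{p_{A_u}}\le\epsilon_s,\qquad\text{so that}\qquad Q_s\le\epsilon_s+(1+\epsilon_s)\frac{p_{\Theta\setminus\Theta_0}}{p_{\Theta_0}}.$$
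In case (i) this gives $\mathbb EQ_s\le2\epsilon_s$, and (E2) follows from Lemma 5(b).

*Proof.* In both cases $\Theta_0$ is convex in $(z,\lambda)$, contains $A_u$, and agrees with $A_u$ near $\theta_0$. The set $S$ consists of the $m\in M$ for which $\theta_0$ maximises $\ell_m$ on $\Theta_0$.

Let $m'\in M$ be at distance exactly $\delta$ from $S$. By concavity, $\theta_0$ is not a local maximiser of $\ell_{m'}$ on $\Theta_0$. By compactness, there are $\gamma>0$ and finitely many open balls in $A_u$ such that, for each such $m'$, the inequality $\ell_{m'}(\theta)-\ell_{m'}(\theta_0)\ge\gamma$ holds throughout one of the balls.

If $m\in M\setminus D$, the segment from $m(\theta_0)$ to $m$ contains such an $m'$. The difference $\ell(\theta)-\ell(\theta_0)$ is affine along the segment and nonpositive at $m(\theta_0)$. It is therefore at least $\gamma$ at $m$. Hence $p_{A_u}\ge e^{\gamma s}f_{\theta_0}/C$ off $D$, and
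$$\mathbb E[Q_s;\hat m_s\notin D]\le Ce^{-\gamma s}\int p_{A_u^c}(x)\,dx\le Ce^{-\gamma s}.$$

For the second claim, take a small closed disc about $\theta_0$ in the $(z,\lambda)$ plane, within which $A_u$ and $\Theta_0$ agree. By strict concavity and compactness, if $\delta$ is small, there is $\gamma>0$ with $\ell_m\le\ell_m(\theta_0)-2\gamma$ on the part of the boundary circle in $\Theta_0$, for all $m\in D$. Concavity extends this bound to $\Theta_0\setminus A_u$. On a small ball in $A_u$ near $\theta_0$, we have $\ell_m\ge\ell_m(\theta_0)-\gamma$ for all $m\in D$. Integrating the two bounds proves the claim. ∎

In the rest of this section, arm 1 is binding. We rescale the losses so that $\theta_1=[0,1]$, which replaces $g$ by $g(\sigma_1\,\cdot)$. We take $D$ from case (ii), with $\delta$ small enough that $m_2>0$ on $D$.

Let $\bar p=\int_0^\infty f_{[0,\sigma]}\,d\sigma/\sigma$. Let $H_{m,s}$ be the probability measure on $(0,\infty)$ proportional to $e^{s\ell_m([0,1/\lambda])}d\lambda/\lambda$. For $z>0$, define a law $\mathbb P_z$ as follows. Let $Y_1,Y_2,\dots$ be i.i.d. with law $[z,1]$, and given $Y$, draw $\rho_s$ from $H_{\hat m_s(Y),s}$. Set
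$$X^{(s)}=\rho_s\cdot(Y_1,\dots,Y_s),\qquad \Xi_s=g(\rho_s)\frac{\bar p}{p_F}(X^{(s)}),\qquad \xi(z)=\frac{g(r(z))}{w_0\,g(1)}\in(0,\infty].$$

**Lemma 7.**

(a) For every nonnegative function $h$ of the first $s\ge1$ losses of arm 1,
$$\mathbb E\Big[\frac{p_I}{p_F}\,h\Big]=\int_{(0,\infty)}\mathbb E_z\big[\Xi_s\,h(X^{(s)})\big]\,w(dz).$$

(b) If $w_0>0$, then $p_{\{z=0\}}\ge\bar p/C$ on $\{\hat m_s\in D\}$ for all $s\ge1$. In particular, $\Xi_s\le C$ whenever $\hat m_s(X^{(s)})\in D$, with $C$ independent of $z$.

(c) Under $\mathbb P_z$, we have $\rho_s\to r(z)$ and $\Xi_s\to\xi(z)$ in probability.

*Proof.* (a) The left side is $\int(f_{[0,1]}h/p_F)\,p_I\,dx$. Expanding $p_I$, this equals
$$\int_{(0,\infty)}w(dz)\ \mathbb E_z\int_0^\infty g(\rho)\,\frac{f_{[0,1]}\,h}{p_F}(\rho Y)\,\frac{d\rho}\rho .$$
Since $\bar p(\rho y)=\rho^{-s}\bar p(y)$, we have $(f_{[0,1]}/\bar p)(\rho y)=f_{[0,1/\rho]}(y)/\bar p(y)$. This is the density of $H_{\hat m_s(y),s}$ with respect to $d\rho/\rho$, which proves (a).

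(b) The measure $H_{m,s}$ has a log-concave density proportional to $\lambda^{s-1}e^{-s(m_2\lambda^2/2+cm_1\lambda)}$. Suppose $s\to\infty$ and $m\to m^\circ$ with $m_2^\circ>0$. Then $H_{m,s}$ concentrates at the maximiser of the limiting exponent, which is the positive root of $m_2^\circ\lambda^2+cm_1^\circ\lambda=1$.

Now $p_{\{z=0\}}/\bar p=w_0\int g(1/\lambda)\,H_{m,s}(d\lambda)$ with $m=\hat m_s$. For each $s$, this is continuous and positive on the compact set $D$. It also has a positive limit along every convergent sequence in $D$ with $s\to\infty$. So it is bounded below.

(c) The same concentration gives $\rho_s\to r(z)$. Thus the estimate computed from $X^{(s)}$ tends to $\theta_z=[z,r(z)]$ in probability. It suffices to show that $p_F/\bar p\to w_0g(1)$ along any data sets with $\hat\theta_s\to\theta_z$. With $m=\hat m_s$,
$$\frac{p_F}{\bar p}=\int H_{m,s}(d\lambda)\,g(1/\lambda)\int_{(-\infty,0]}e^{s\{z'(\lambda m_1+c)-z'^2/2\}}\,w(dz').$$
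Here $H_{m,s}$ concentrates at $1$, so the atom contributes $w_0g(1)+o(1)$.

By Lemmas 3(b) and 4(b), parameters outside any fixed neighbourhood of $[0,1]$ contribute a vanishing fraction of $p_F$. Inside a small neighbourhood, $\lambda m_1+c\ge\gamma$ for large $s$, by Lemma 4(b). The part with $z'<0$ there is at most $\sup g\cdot\int_{z'<0}e^{s\gamma z'}w(dz')$, which tends to $0$. ∎

**Lemma 8.** Estimate (E3) holds.

*Proof.* By Lemma 5(b) and Jensen's inequality,
$$\mathbb E\min(N_n(u),n^a)\le\sum_{s<n}\mathbb E\min(Q_{1,s}(u),n^a).$$
By Lemmas 6 and 7, each $\mathbb EQ_{1,s}(u)$ is finite, so any fixed number of terms contributes $O(1)$.

Fix $\beta\in(0,1)$. Extend $k$ by zero to $z\le0$, and let $\hat z_s$ be the standardised violation of $\hat\theta_s$. Define the scale-invariant event
$$B_{s,n}=\{\beta s\,k(\hat z_s)\le\log(n^as^2)\}.$$
Since $k(\hat z_s)\le\mathrm{KL}(\hat\theta_s,\theta_1)$, Lemma 3(c) gives $n^a\,\mathbb P(B_{s,n}^c)\le C/s^2$. By Lemmas 6 and 7(a), the sum is therefore at most $C+\int_{(0,\infty)}\Sigma_n(z)\,w(dz)$, where
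$$\Sigma_n(z)=\sum_{s_\beta\le s<n}(1+\epsilon_s)\,\mathbb E_z\big[\Xi_s;\ \hat m_s(X^{(s)})\in D,\ B_{s,n}\big].$$
In this expression $\Xi_s\le C$, and $B_{s,n}$ depends only on $Y$.

*Domination.* Suppose $6\log n/(\beta\phi(z)^2)<s<n$. On $B_{s,n}$ we have $k(\hat z_s)<\phi(z)^2/2$. By Lemma 4(c), this forces $\phi(\hat z_s)<\phi(z)/2$, and hence $\mathrm{KL}(\hat\theta_s(Y),[z,1])\ge\phi(z)^2/2$. Lemma 3(c) then gives $\mathbb P_z(B_{s,n})\le Cn^{-3}$. It follows that $\Sigma_n(z)\le C\log n/\phi(z)^2$, uniformly in $z>0$ and $n\ge2$. The function $\phi^{-2}$ is $w$-integrable on $(0,\infty)$ by (1).

*Pointwise bound.* Fix $z$ and $0<k'<k(z)$. For $s\ge a\log n/(\beta k')$, the event $B_{s,n}$ implies $k(\hat z_s)\le k'+2\log s/(\beta s)$. These events have summable probabilities, by Lemma 3(c) and continuity of $k$. For smaller $s$, drop $B_{s,n}$ and use Lemma 7(c) with bounded convergence. This gives
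$$\limsup_n\Sigma_n(z)/\log n\le a\,\xi(z)/(\beta k').$$

Let $k'\uparrow k(z)$, apply the reverse Fatou lemma, and let $\beta\uparrow1$. ∎

**Lemma 9.** Estimate (E4) holds.

*Proof.* Let $\zeta_s$ be the round of the $(s+1)$-th pull of arm 1. Given the first $s$ losses of arm 1, let $h_{s,n}$ be the conditional probability that $t_0<\zeta_s\le n$ and that arm 1's sample in round $\zeta_s$ is feasible.

In each round with $T_{1,t-1}=s$, that sample is feasible with probability $\pi_s(F)$. So the conditional mean number of such rounds in $(t_0,n]$ is at least $h_{s,n}/\pi_s(F)\ge h_{s,n}\,p_I/p_F$. By Lemma 7(a),
$$\mathbb EZ_n\ge\int_{(0,\infty)}w(dz)\sum_{1\le s\le t_0/4}\mathbb E_z\big[\Xi_s\,h_{s,n}(X^{(s)})\big].$$
We claim that $h_{s,n}(X^{(s)})\to1$ in $\mathbb P_z$-probability when $s=\lceil x\log n\rceil$ with $0<x<1/k(z)$. Granting this, write the sum as $\log n$ times an integral over $x$. Lemma 7(c) and Fatou's lemma then give the lower limit $\int\xi(z)\,w(dz)/k(z)=\Lambda(\sigma_1)$.

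To prove the claim, fix $u\in(v^*,v^*+\Delta_{\min})$. Since $[0,1]\in A_u\subset F$, we have $\eta(\theta_z,u)=\eta(\theta_z,0)=k(z)$. Choose $k'\in(k(z),1/x)$. By Lemma 3(b) and the strong law, there are a compact interval around $r(z)$ and a finite $j_0(Y)$ with the following property. For all $\rho$ in the interval and all $j\ge j_0$, the posterior from $\rho\cdot(Y_1,\dots,Y_j)$ satisfies
$$e^{-k'j}\le\pi_j(A_u)\le\pi_j(F)\le e^{-k(z)j/2}.$$

For each $j<j_0$, the value $\pi_j(A_u)$ is bounded below as $\rho$ ranges over the interval. Indeed, $p_{A_u}$ is bounded below, while $p_\Theta\le\hat\sigma_j^{-j}$ for $j\ge2$ and $p_\Theta(y)\le\sup g/|y|$ for $j=1$. Hence, for some $\varepsilon>0$, with probability tending to one the data $X^{(s)}$ satisfy
$$\sum_{j\le s}Q_{1,j}(u)\le n^{1-\varepsilon},\qquad\max_{s/2\le j\le s}\pi_j(F)\le n^{-\varepsilon}.\tag{7}$$

Fix any stream for arm 1 that satisfies (7). We bound the three possible failures uniformly over such streams. Note that if arm 1 is played with an infeasible sample, then no sample is feasible in that round.

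1. *The case $\zeta_s>n$.* By Lemma 5 and (7), the expected number of rounds $t\le n$ with $T_{1,t-1}\le s$ is at most $s+1+C\log n+n^{1-\varepsilon}$. So this case has probability $o(1)$.

2. *The case $\zeta_s\le t_0$.* With probability at least $1-t_0n^{-\varepsilon}$, arm 1 has no feasible sample in any round $t\le t_0$ with $s/2\le T_{1,t-1}\le s$. Then $\zeta_s\le t_0$ forces $N_{t_0}(0)\ge s/2$. This has probability $O(1/s)$, by Lemmas 5(b) and 6(i) applied to another feasible arm.

3. *The case $t_0<\zeta_s\le n$ with an infeasible sample.* Here $T_{1,t_0}\le s\le t_0/4$. By (4) with $u=0$, the infeasible arms have $O(\log t_0)$ expected pulls by round $t_0$. Outside an event of probability $o(1)$, some feasible arm $i\ne1$ therefore has $T_{i,t_0}\ge t_0/(2K)$. The probability that this happens and a later round has no feasible sample is at most $\sum_{i\ne1:\theta_i\in F}\sum_{j\ge t_0/(2K)}\mathbb EQ_{i,j}(0)$. This is $o(1)$ by Lemma 6(i).

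This proves the claim. ∎

## C Proof of Theorem 2

The modification changes posterior probabilities and odds by a factor of at most $1+s^2$. So Lemma 3(b), Lemma 5 and the exponential bounds of Lemma 6 remain valid, and (E1) and (E2) hold.

Suppose arm 1 is optimal and binding, and let $v^*<u<0$. On $\{\hat m_s\in D\}$, Lemma 7(b) bounds the modified ratio $p_I/p_F$ by $C(1+s^2)^{-1}p_I/\bar p$. Lemma 7(a) with $h=p_F/\bar p$, applied to the unmodified prior, gives $\mathbb E[p_I/\bar p]\le\sup g$.

By Lemma 6, the modified odds therefore satisfy $\mathbb EQ_{1,s}(u)\le C/(1+s^2)$. Hence $\mathbb EN_n(u)\le C$ in the binding case as well. Now (4) gives (5) for every non-optimal arm of every instance, and Lemma 1 gives the matching lower bound. ∎

## D Proof of Theorem 3

Assume that TS($\Pi$) is consistent. Let $\mathcal B_j\subset\mathcal B$ be the open set on which arm $j$ alone has gap $\Delta_{\min}$. The union of these sets is dense in $\mathcal B$, so after relabelling it suffices to work in $\mathcal B_2$. Put
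$$E_t=\{T_{2,t-1}\ge t/2\},\qquad W_n(\nu)=\sum_{t\le n}\mathbb P_\nu(E_t).$$
Each $W_n$ is continuous, because the law of $n$ rounds is continuous in $\nu$ in total variation. Since $E_t$ with $t\le n$ implies $t\le2T_{2,n}$, every integer $l\ge0$ satisfies
$$W_n\le W_{2l}+2\,\mathbb E(T_{2,n}-l)^+.\tag{8}$$

We deduce the theorem from the following lemma, which is proved afterwards.

**Lemma 10.** Let $O\subset\mathcal B_2$ be nonempty and open. There are a compact set $\mathcal V\subset\Theta^K$, a finite measure $\Pi'\le\Pi$, a measurable map $\psi:\Theta^K\to O$ and $\kappa>0$ such that
$$\liminf_n\frac1{\log n}\int\sum_{t\le n}t^{-\kappa d(\nu)}\,\mathbb P_{\psi(\nu)}(E_t)\,\Pi'(d\nu)>0,\tag{9}$$
where $d(\nu)=|z_1|$ on $\mathcal V$ and $d(\nu)=1$ elsewhere.

**Proof of Part 1.** Suppose that $\limsup\mathcal R_n^{\rm sub}/\log n\le C^{\rm sub}$ throughout a nonempty open subset of $\mathcal B_2$. By Lemma 1, we then have $\mathbb ET_{2,n}\sim l_n:=\lceil(\log n)/\eta_2\rceil$ there, and also $\mathbb E\min(T_{2,n},l_n)\sim l_n$. Thus $\mathbb E(T_{2,n}-l_n)^+=o(\log n)$.

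Consistency gives $\mathbb P_\nu(E_t)\to0$, so $W_{2l_n}=o(\log n)$. By (8), $W_n=o(\log n)$ pointwise on the open set.

The closed sets $\{W_n\le j\log(n+1)\text{ for all }n\}$, for $j\in\mathbb N$, therefore cover it. By Baire's theorem, one of them contains a nonempty open part $O$ of it. Apply Lemma 10 to $O$. Dominated convergence gives $\int W_n(\psi(\nu))\,\Pi'(d\nu)=o(\log n)$, which contradicts (9). ∎

**Proof of Parts 2 and 3.** Take $b=1$ for Part 2, and any rational $b\in[1,2)$ for Part 3. By (8) with $l=0$, we have $W_n\le2\mathcal R^{\rm sub}_n/\Delta_2$. It thus suffices to show that each closed set $\{W_n\le j\log^b(n+1)\text{ for all }n\}$ has empty interior.

Suppose one of them contains a nonempty open set $O$, and apply Lemma 10. Since $t^{-\kappa d(\nu)}$ is nonincreasing in $t$, summation by parts bounds the integral in (9) by
$$C\sum_{t\le n}\omega(t)\,\frac{\log^{b-1}(t+1)}t,\qquad\text{where }\omega(t)=\int t^{-\kappa d(\nu)}\,\Pi'(d\nu).$$
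If $\Pi(z_1=0)=0$, then $\omega(t)\to0$. If $\Pi$ has a locally bounded density, then $\omega(t)=O(1/\log t)$. In either case the sum is $o(\log n)$, which contradicts (9). ∎

**Proof of Lemma 10.** Choose $\nu^0=(\theta_1^0,\dots,\theta_K^0)\in O$, with $\theta_1^0=[0,\sigma_0]$. Form $\nu^*$ by replacing its first arm with $\theta_1^*=[1,r(1)\sigma_0]$. Arm 2 is the only optimal arm on a neighbourhood of $\nu^*$.

Put $J_j=1+\mathrm{KL}(\theta_j^*,\cdot)$. For $j\ge2$, the unique minimiser of $J_j$ is $\theta_j^0$. By Lemma 4(b), the unique minimiser of $J_1$ on $F$ is $\theta_1^0$.

*Step 1: the map.* Let $\mathcal V_1=\{[z,\sigma]:-\delta\le z\le0,\ |\sigma-\sigma_0|\le\delta\}$. For $j\ge2$, let $\mathcal V_j$ be the closed $\delta$-ball about $\theta_j^0$. Put $\mathcal V=\prod_j\mathcal V_j$, and define $\psi$ coordinatewise:

- $\psi_1([z,\sigma])=[0,\sigma]$ on $\mathcal V_1$;
- $\psi_j(\theta)=\theta$ on $\mathcal V_j$, for $j\ge2$;
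- $\psi_j(\theta)=\theta_j^0$ off $\mathcal V_j$, for every $j$.

Take $\delta$ so small that $\psi$ maps into $O$, that $\mathcal V_2\subset F$, and that $\partial_z\ell_{m(\theta_1^*)}>0$ on $\mathcal V_1$. The last condition can be met by Lemma 4(b).

*Step 2: likelihood comparison for one arm.* By uniqueness of the minimisers, for small $\gamma\in(0,1/2)$ we have
$$J_j(\theta)-J_j(\theta_j^0)\ge3\gamma J_j(\theta)\quad\text{for }\theta\notin\mathcal V_j,$$
provided that $\theta\in F$ when $j=1$. Put $e_j(\theta)=\mathrm{KL}(\hat\theta,\theta)-\mathrm{KL}(\hat\theta,\psi_j(\theta))$ and $C_0=2J_1(\theta_1^0)$. Decrease $\gamma$ if necessary. By Lemma 3(a) and Step 1, there are open neighbourhoods $U_j$ of $\theta_j^*$ such that, for $\hat\theta\in U_j$,
$$e_j(\theta)\ge\begin{cases}\gamma|z(\theta)|,&j=1,\ \theta\in\mathcal V_1,\\ 0,&j\ge2,\ \theta\in\mathcal V_j,\\ \gamma J_1(\theta)-C_0,&j=1,\ \theta\in I,\\ \gamma J_j(\theta),&\text{otherwise}.\end{cases}\tag{10}$$

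*Step 3: forced exploration.* Let $U\subset\prod_jU_j$ be a relatively compact open neighbourhood of $\nu^*$ on which arm 2 is the only optimal arm. Choose $\kappa_0>0$ with $1/\eta_j\ge2\kappa_0$ on $U$ for all $j\ne2$. Abbreviate $T_j=T_{j,t-1}$. Let $G_t$ be the event that:

- $E_t$ holds and $C_0T_1\le\gamma T_2/2$;
- each arm $j$ has $T_j\ge\max(2,\kappa_0\log t)$, and its current estimate lies in $U_j$.

For $\nu\in U$, Lemma 1 and the strong law show that $\mathbb P_\nu$-almost surely $G_t$ holds for all large $t$. Lemma 1 and Fatou's lemma then give, for any fixed $t_1$,
$$\liminf_n\frac1{\log n}\int\sum_{t_1\le t\le n}\mathbb P_\nu(i(t)=1,\ G_t)\,\Pi(d\nu)\ge2\kappa_0\,\Pi(U)>0.\tag{11}$$

*Step 4: the finite measure.* Some data set with a common sample size $s\ge2$ and positive sample variances has a $\Pi$-integrable likelihood. That likelihood is proportional to $\exp(-s\sum_j\mathrm{KL}(\hat\theta_j,\theta_j))$. By Lemma 3(a), $\mathrm{KL}(\hat\theta_j,\cdot)\le CJ_j$. Hence
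$$h(\nu)=\exp\Big(-s_1\sum_jJ_j(\theta_j)\Big)$$
is $\Pi$-integrable for some $s_1>0$. Put $\Pi'=h\,\Pi$.

*Step 5: transfer to the threshold.* Let $\nu\in\mathcal A_1$ and suppose $G_t$ holds. We have $\log(L_{\psi(\nu)}/L_\nu)=\sum_jT_j\,e_j(\theta_j)$.

If $\theta_1\in I$, then every arm of $\nu$ is infeasible, so $\theta_2\notin\mathcal V_2$. The term $-C_0T_1$ from (10) is then absorbed by half of $\gamma T_2J_2(\theta_2)$. With $\kappa=\gamma\kappa_0/4$, we obtain in all cases
$$\log\frac{L_{\psi(\nu)}}{L_\nu}\ge2\kappa\log t\,\Big(|z_1|\mathbf 1\{\theta_1\in\mathcal V_1\}+\sum_{j:\theta_j\notin\mathcal V_j}J_j(\theta_j)\Big).$$
Since $J_j\ge1$, the right side is at least $\kappa\log t\,\big(d(\nu)+\sum_{j:\theta_j\notin\mathcal V_j}J_j(\theta_j)\big)$.

Choose $t_1>Kn_0$ with $\kappa\log t_1\ge s_1$. As $J_j$ is bounded on $\mathcal V_j$, for $t\ge t_1$ we have $L_\nu\le C\,t^{-\kappa d(\nu)}h(\nu)L_{\psi(\nu)}$ on $G_t$, with $C$ independent of $\nu$. Because $G_t\subset E_t$,
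$$\int_{\mathcal A_1}\mathbb P_\nu(G_t)\,\Pi(d\nu)\le C\int t^{-\kappa d(\nu)}\,\mathbb P_{\psi(\nu)}(E_t)\,\Pi'(d\nu).$$
By Lemma 2, the left side is the $t$-th term in (11). Summing over $t$ proves (9). ∎
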